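# Sublinear-Time Decoding of Sparse Random Projections for Bounded Products of Fast Transforms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the scheme of Wang, Garofalakis and Ramchandran, each of $n$ sensors stores a sparse random projection of the network data, and only the collector knows the compressing transform. The collector reads few values, but needs at least linear time to decode them. We show that the same projections can be decoded in sublinear time, without preprocessing, if the transform is a product of a fixed number $t$ of Fourier, Walsh, wavelet or general butterfly transforms, with arbitrary permutations between them.

Let $n$ be a power of two, let the data have polylogarithmic peak-to-average energy, and fix $\beta>0$ with $k=o(n^{1-2\beta})$. Then $O(kn^\beta)$ sensors, chosen independently of the projections, give the best $k$-term error plus any fixed fraction of the data norm, in time $n^{1-\Omega(\beta^2/t)}$.

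Without preprocessing, both polynomial oversampling and a bound on $t$ are necessary. Every basis-oblivious linear sketch with $L$ rows needs decoding time $\tilde\Omega(n/L)$ already for $t=2$, and a known quantum query separation gives $\tilde\Omega(n^{1-1/t})$ for every $L$. For products of Walsh and diagonal matrices, a second scheme attains both bounds, up to logarithmic factors, on the same class of data.

**Categories and Subject Descriptors:** G.1.2, F.2.1, C.2.4
**General Terms:** Algorithms, Theory
**Keywords:** sparse random projections, sublinear-time decoding, universal sketches, fast transforms, Forrelation

## 1. INTRODUCTION

Suppose a low-powered collector wants a coarse picture of the field measured by a large sensor network. Wang, Garofalakis and Ramchandran [1] showed that it only has to query a few sensors, provided each stores a sparse random projection of the data. The sensors need not know which transform will compress the data. However, the decoder of [1] estimates all $n$ transform coefficients, at cost $O(Ln\log n)$ for $L$ queries. Its authors suggested that the sparsity of the projections might help to lower this cost.

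Behind the suggestion lies a basic question. The projections of compressed sensing [2, 3] work in every basis, but are slow to decode. Sublinear-time decoders [4, 5, 6] generally use measurements designed for one basis. Gilbert, Strauss, Tropp and Vershynin [4, Section 7] asked whether sublinear-time decoding is compatible with a basis that is unknown at measurement time, and noted that the question first needs a proper formulation.

We formulate it by giving the decoder random access to a fast algorithm for the transform, with no time to study that algorithm in advance. We make three contributions in this model.

First, the projections of [1], unchanged, can be decoded to additive error in polynomially sublinear time for every product of a bounded number of butterfly or wavelet transforms. The decoder runs the fast algorithm, but evaluates only a random fraction of its blocks.

Second, we prove a lower bound for all basis-oblivious linear sketches. Already for two Walsh transforms with signs, the number of measurements times the decoding time must be nearly $n$. Thus a sketch of near-optimal size cannot be decoded in time $n^{1-\Omega(1)}$ in this model.

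Third, for $t\ge2$ Walsh transforms interleaved with diagonal matrices, we determine the optimal decoding time. For data without large peaks and a small constant additive error, it is $\tilde\Theta(n^{1-1/t})$.

Section 2 gives the model and reviews earlier work. Section 3 states the results, Section 4 describes the decoders, and Section 5 compares them with other methods. Section 6 contains the proofs.

## 2. PROBLEM SETUP

There are $n=2^h$ sensors with data $\mathbf u\in\mathbb C^n$. We write $\|\cdot\|$ for the Euclidean norm and $\langle\mathbf v,\mathbf z\rangle=\mathbf v^*\mathbf z$. Arithmetic is exact and has unit cost. A tilde hides powers of $\log n$. *High probability* means at least $1-n^{-\gamma}$, for a fixed $\gamma>0$ on which constants may depend. All guarantees are for each fixed data vector and basis.

### 2.1 Approximating the Data

Let $\boldsymbol\Psi$ be unitary and let $\boldsymbol\theta=\boldsymbol\Psi^*\mathbf u$. Let $\sigma_k$ be the Euclidean error of the best $k$-term approximation. For $0<\alpha\le1$, an *$\alpha$-estimate* is a vector $\hat{\boldsymbol\theta}$, given as a list of its nonzero entries, with

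$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_\infty\le\alpha\|\mathbf u\|.$$

Estimates and $k$-term approximations can be converted into each other. Part (a) below is the standard thresholding argument, as in [1].

**LEMMA 1.** *(a) If $\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_\infty\le\Delta$, then the $k$ largest entries of $\hat{\boldsymbol\theta}$ approximate $\boldsymbol\theta$ with error at most $\sigma_k+3\sqrt k\,\Delta$.*

*(b) For $\epsilon\le1$, a $k$-term approximation with error at most $\sigma_k+\epsilon\|\mathbf u\|$ has every coordinate correct to within $\sqrt{3\epsilon+1/k}\,\|\mathbf u\|$.*

In particular, suppose $\sigma_k^2\le\eta\|\mathbf u\|^2$ and $\epsilon\le 1$. Then $\alpha^{-2}=81k/(\epsilon^2\eta)$ gives squared error at most $(1+\epsilon)\eta\|\mathbf u\|^2$, which is the guarantee of [1].

### 2.2 Random Projections

The collector picks $L\le n$ sensors independently of the projections and receives $\mathbf y=\boldsymbol\Phi\mathbf u$. As in [1], for some $1\le s\le n$,

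$$\Phi_{ij}=\begin{cases}\pm\sqrt s&\text{with probability }1/(2s)\text{ each},\\ 0&\text{otherwise}.\end{cases}\tag{1}$$

Rows are independent, and the entries of a row are four-wise independent. Each sensor sends $n/s$ packets on average. The decoder can look up the number $d_i$ of nonzeros in row $i$, and the position and sign of any one of them.

The parameter $M$ satisfies $\|\mathbf u\|_\infty\le M\|\mathbf u\|$. All data allow $M=1$. We call the data *flat* if $nM^2=\tilde O(1)$. This is the regime in which [1] uses $\tilde O(1)$ packets per sensor.

### 2.3 Fast Transforms

We call a transform *$(D,N,\tau,\kappa)$-layered*, where $N\le n$ and $\kappa\ge1$, if

$$\boldsymbol\Psi^*=\kappa\,\mathbf F_D\cdots\mathbf F_1\tag{2}$$

and the possibly rectangular layers $\mathbf F_l$ satisfy the following conditions.

- Up to permutations of its rows and columns, each layer is block diagonal. It has at most $N$ blocks, each of operator norm at most 1.
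- Given the nonzero inputs of a block, its outputs can be listed in time $\tau$.
- Given an input coordinate of a layer, its block can be found in time $\tilde O(1)$.

Evaluating every block takes time at most $DN\tau$, and $N\tau\ge n$.

A *butterfly* consists of $h$ stages. Stage $r$ applies an arbitrary $2\times2$ unitary to each pair of coordinates whose indices differ only in bit $r$. Up to permutations, butterflies include the Walsh and Haar transforms, the radix-two Fourier transform in any dimension, and their inverses. A butterfly can also absorb any diagonal unitary.

A *$t$-fold product* is a product of $t$ butterflies, with arbitrary permutations before, between and after them. Each gate and each value of a permutation can be read in time $\tilde O(1)$. We also allow periodized orthogonal wavelet transforms with a fixed filter length, and their inverses, counting each as two factors. Products of butterflies were proposed as a general model of structured matrices in [7].

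**LEMMA 2.** *Fix integers $t,q$ with $q\ge2$, and put $b=2^{\lceil h/q\rceil}$. For large $n$, a $t$-fold product is layered with $D\le tq$, $N=\Theta(n/b)$, $\tau=\tilde O(b)$ and $\kappa=O(1)$.*

### 2.4 Sublinear-Time Decoding

Sublinear algorithms are known for Haar wavelets on streams [5], for the Fourier transform [6, 8, 9], for Jacobi transforms with separated supports [10], and for bounded product bases [11]. They use the structure of the particular transform. The same is true of algorithms for learning parities from random samples [12] and for finding shifts [13]. Fuchs et al. [14] treat arbitrary matrices, with preprocessing and at least linear time per vector.

Our methods are closest to work on Forrelation, a problem introduced by Aaronson and Ambainis [15]. Bravyi, Gosset, Grier and Schaeffer [16] estimate one entry of a product of unitaries with few oracle queries, by repeatedly resampling coordinates. For two-fold Forrelation, they also save time by sampling affine subspaces. Repeated random sparsification also underlies the method of Lim and Weare [17].

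We borrow both sampling ideas. We resample whole blocks of a fast algorithm, which saves time and returns all large coefficients at once. We also use control variates to carry subspace sampling through any fixed number of Walsh transforms.

## 3. PRUNED FAST TRANSFORMS

The back-projection $\boldsymbol\Phi^T\mathbf y/L$ is an unbiased estimate of $\mathbf u$. Its error has large total energy, but small variance in each fixed direction. We maintain this property while passing through (2).

Before each layer, we discard all but a fraction $1/g$ of the blocks and reweight the others. This multiplies the expected energy by at most $1+g$. The new error is spread over many orthogonal blocks, so little of it reaches any one coefficient. The result is a short list, and the large coefficients can be read from it directly.

### 3.1 Main Results

For a layered transform and a desired speed-up $1\le g\le N$, define

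$$\Lambda=\kappa^2(2g)^D\,\frac nN.\tag{3}$$

**THEOREM 1.** *Let $\boldsymbol\Psi$ be layered, and let $\mathbf z$ be given as a list of $m$ entries. In time $\tilde O(m+DN\tau/g)$, one can compute a random list $\boldsymbol\xi$ with $\mathrm E\,\boldsymbol\xi=\boldsymbol\Psi^*\mathbf z$ and*

$$\mathrm E\,|\xi_j-(\boldsymbol\Psi^*\mathbf z)_j|^2\le\frac\Lambda n\|\mathbf z\|^2\qquad\text{for all }j.$$

Our main theorem applies this to sparse random projections.

**THEOREM 2.** *There is a constant $C$ with the following property. Suppose $\boldsymbol\Psi$ is layered, $\|\mathbf u\|_\infty\le M\|\mathbf u\|$, and the projections (1) satisfy*

$$s\ge\frac{Cg\Lambda}{\alpha^2},\qquad L\ge\frac{C(sM^2+\Lambda)\log n}{\alpha^2}.\tag{4}$$

*Then, with high probability and without preprocessing, one can compute an $\alpha$-estimate from $\boldsymbol\Phi\mathbf u$ in time $\tilde O(L+DN\tau/g)$.*

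**COROLLARY 1.** *Fix $t$, let $\boldsymbol\Psi^*$ be a $t$-fold product, and let $n$ be large. An $\alpha$-estimate can be computed with high probability in each of the following cases.*

*(a) The data are flat, $n/s=\tilde O(1)$, and $\alpha^{-2}\le n^{1-2\beta}$ for a fixed $0<\beta\le1/2$. Then $\lceil\alpha^{-2}n^\beta\rceil$ sensors and time $\tilde O(n^{1-\beta^2/(12t)})$ suffice.*

*(b) The data are flat, and $n/s$ and $1/\alpha$ are $\tilde O(1)$. Then $\tilde O(n^{1-1/(4t+2)})$ sensors and time suffice.*

*(c) The data are arbitrary and $1/\alpha=\tilde O(1)$. For a suitable $s$ with $n/s=\tilde O(n^{1/(4t+4)})$, it suffices to use $\tilde O(n^{1-1/(4t+4)})$ sensors and time.*

These guarantees are additive. A table that does not depend on the data gives relative error.

**COROLLARY 2.** *Suppose $\boldsymbol\Psi$ is layered and the decoder holds the table $\boldsymbol\Phi\boldsymbol\Psi$. Let $\alpha=\epsilon/(6\sqrt k)$ with $0<\epsilon\le1$. If $s\ge Cg\Lambda/\alpha^2$ and $L\ge Cs\alpha^{-2}\log^2n$, then for arbitrary data, with high probability, it finds a $k$-term approximation satisfying*

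$$\|\mathbf u-\hat{\mathbf u}\|\le(1+\epsilon)\sigma_k+n^{-\gamma}\|\mathbf u\|$$

*in time $\tilde O(kL+DN\tau/g)$.*

For the lower bounds, let $\mathbf H$ be the orthonormal Walsh matrix. A *Walsh product* is

$$\boldsymbol\Psi^*=\mathbf H\mathbf S_t\cdots\mathbf H\mathbf S_2\,\mathbf H\mathbf S_1,\tag{5}$$

where the $\mathbf S_l$ are diagonal unitaries.

**THEOREM 3.** *Let $\boldsymbol\Phi$ be any random real $L\times n$ matrix, independent of the data and the basis. A decoder receives $\boldsymbol\Phi$ and $\boldsymbol\Phi\mathbf u$, and learns about the basis only by reading at most $T$ diagonal entries in (5), adaptively. Suppose it returns an $\alpha$-estimate with probability at least $2/3$, for all sign matrices $\mathbf S_l$ and all real data with $nM^2\le4\ln n$.*

*(a) If $t=2$ and $\alpha=1/2$, then $T=\Omega\big(n/(L\log^2n)\big)$.*

*(b) For each fixed $t\ge2$ and a sufficiently small constant $\alpha$, we have $T=\tilde\Omega(n^{1-1/t})$, whatever the value of $L$.*

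Part (a) is proved from first principles. Part (b) follows directly from a theorem of Bansal and Sinha [18]. By Lemma 1(b), both parts apply to $k$-term approximation with suitable constants $k$ and $\epsilon$.

**THEOREM 4.** *Fix $t\ge2$, and let $m_0,g\le n$ be powers of two with*

$$m_0\ge400^t\,g^{t-1}\,nM^2/\alpha^2.$$

*There is a random set of $\tilde O(m_0)$ positions, independent of the data and the basis, with the following property. For each Walsh product and each $\mathbf u$ with $\|\mathbf u\|_\infty\le M\|\mathbf u\|$, the readings at these positions yield an $\alpha$-estimate with high probability. The time is $\tilde O(m_0+n/g)$, without preprocessing.*

For flat data and constant $\alpha$, Theorem 4 uses $L$ readings and time $\tilde O(L+n/L^{1/(t-1)})$. When $t=2$, this matches Theorem 3(a) from polylogarithmic $L$ up to $\sqrt n$. For every fixed $t\ge 2$, its minimum over $L$ matches Theorem 3(b).

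## 4. DECODING ALGORITHM

The first decoder uses a single operation. Suppose $\mathbf z=\sum_a\mathbf z_a$ is a sum of nonzero pieces. Put $W=\sum_a\|\mathbf z_a\|^2$ and $p_a=\|\mathbf z_a\|^2/W$. To *resample $R$ pieces*, draw $R$ independent indices with probabilities $p_a$, and average the vectors $\mathbf z_a/p_a$. If there are no nonzero pieces, return zero.

**Decoding Algorithm I:**

- Divide the queried sensors into $L_2=\Theta(\log n)$ batches of $L_1=\lfloor L/L_2\rfloor$ sensors. Perform the next three steps on each batch.
- Regard the back-projection as a sum of pieces $y_i\Phi_{ir}\mathbf e_r/L_1$. Resample $\lceil n/g\rceil$ pieces to obtain $\mathbf z_0$. To draw a piece, choose row $i$ with probability proportional to $d_i|y_i|^2$, and then a uniform nonzero entry of that row.
- For $l=1,\dots,D$, split $\mathbf z_{l-1}$ according to the blocks of $\mathbf F_l$. Resample $R=\lceil N/g\rceil$ pieces to obtain $\mathbf z'_{l-1}$. Compute $\mathbf z_l=\mathbf F_l\mathbf z'_{l-1}$, evaluating only the selected blocks.
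- Record $\boldsymbol\xi=\kappa\mathbf z_D$.
- Return the coordinatewise medians of the real and imaginary parts over the batches. An entry missing from a list counts as zero.

### 4.1 Alternate Algorithm for Walsh Products

Identify the indices with $\mathbb F_2^h$, so that $H_{ij}=(-1)^{i\cdot j}/\sqrt n$. Put $\mathbf x_0=\mathbf u$ and $\mathbf x_l=\mathbf H\mathbf S_l\mathbf x_{l-1}$.

A *$\nu$-probe* for $\mathbf x$ is a procedure that takes an affine subspace $A$ and returns the restriction to $A$ of a fresh random vector $\mathbf z$. The law of $\mathbf z$ must not depend on $A$, and must satisfy

$$\mathrm E\,\mathbf z=\mathbf x,\qquad\mathrm E|\langle\mathbf v,\mathbf z-\mathbf x\rangle|^2\le\nu\|\mathbf v\|^2\quad\text{for all }\mathbf v.$$

Raw readings form a $0$-probe for $\mathbf x_0$.

**Decoding Algorithm II:** Start with $\hat{\mathbf x}_0=\mathbf 0$, and repeat the following steps for $l=1,\dots,t$.

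- Use the probe for $\mathbf x_{l-1}$ to compute a list $\hat{\mathbf x}_l$ that approximates the large entries of $\mathbf x_l$.
- Build a probe for $\mathbf x_l$. It keeps $\hat{\mathbf x}_{l-1}$, samples the remainder on a random affine subspace, and applies $\mathbf H\mathbf S_l$.

The output is $\hat{\mathbf x}_t$. Lemmas 4 and 5 specify the two steps.

### 4.2 Trading Off Communication, Queries and Decoding Time

In [1], sparser projections save packets but may require more queries. Condition (4) adds decoding time to this trade-off. Fix $D$ and $\kappa$, and suppose $L$ is large enough to cover the term $sM^2$. Up to constants, the available speed-up is

$$\min\left\{\left(\frac{\alpha^2sN}{n}\right)^{1/(D+1)},\ \left(\frac{\alpha^2LN}{n\log n}\right)^{1/D}\right\}.$$

Sparser projections therefore allow faster decoding. The collector can spend additional queries on either accuracy or speed, and the sensors need not know its choice.

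## 5. COMPARISONS

The table concerns flat data, constant additive accuracy and $k=\tilde O(1)$, with no preprocessing. Logarithmic factors are omitted.

| Method | Transforms | Values read | Decoding time |
|---|---|---|---|
| Decoder of [1] | $t$-fold products, among others | $1$ | $n$ |
| Corollary 1(a) | $t$-fold products | $n^\beta$ | $n^{1-\beta^2/(12t)}$ |
| Corollary 1(b) | $t$-fold products | $n^{1-1/(4t+2)}$ | $n^{1-1/(4t+2)}$ |
| Theorem 4 | Walsh products | $L$ | $L+n/L^{1/(t-1)}$ |
| Lower bound | Walsh products, $t=2$ | $L$ | at least $n/L$ |
| Lower bound | Walsh products | any number | at least $n^{1-1/t}$ |

For a single Fourier transform known to the sensors, sparse FFT algorithms such as [6] are much faster, and we do not improve on them. To our knowledge, no sublinear decoder was known for general $t$-fold products from basis-oblivious measurements. Because an input permutation is allowed, the sensors need not even know their positions in the field.

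Taking $\mathbf u$ constant in Theorem 4 also solves $t$-fold Forrelation in classical time $\tilde O(n^{1-1/t})$. The bound of this order in [16] for general $t$ counts oracle queries.

All these results are asymptotic. We have not run simulations.

## 6. PROOFS

**PROOF of Lemma 1.** (a) Let $\Omega$ and $\tilde\Omega$ index the $k$ largest entries of $\boldsymbol\theta$ and $\hat{\boldsymbol\theta}$. Pair each $j\in\Omega\setminus\tilde\Omega$ with a distinct $i\in\tilde\Omega\setminus\Omega$. Then $|\theta_j|\le|\theta_i|+2\Delta$, and $\sum_i|\theta_i|\le\sqrt k\,\sigma_k$ over these indices $i$. The squared error is at most

$$k\Delta^2+\sigma_k^2+\sum_{(i,j)}\big(|\theta_j|^2-|\theta_i|^2\big)\le\sigma_k^2+4\sqrt k\,\Delta\sigma_k+5k\Delta^2\le(\sigma_k+3\sqrt k\,\Delta)^2.$$

(b) Take $\|\mathbf u\|=1$. The squared error is at most $\sigma_k^2+3\epsilon$. Fix $j$. The coordinates other than $j$ that lie outside the support of the approximation contribute at least $\sigma_{k+1}^2\ge\sigma_k^2-1/k$. Hence coordinate $j$ contributes at most $3\epsilon+1/k$. $\square$

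**PROOF of Lemma 2.** Divide a butterfly into at most $q$ runs of at most $\log_2b$ consecutive stages. A run changes only that many index bits. It is therefore block diagonal with $n/b$ blocks of size $b$, each computable in time $\tilde O(b)$. Permutations only rename coordinates.

Divide the levels of a wavelet transform into runs in the same way. Within a run, each output depends on a cyclic window of $O(b)$ entries of the current low-pass signal. Cut this signal into equal segments of length $\Theta(b)$, at least as long as a window. Let each block take two consecutive segments and produce the outputs whose windows start in the first. A shorter signal forms one block. Finished coefficients pass through identity blocks of size at most $b$.

Each block is a submatrix of an orthogonal matrix, so its norm is at most 1. The filter cascade computes it in time $\tilde O(b)$. A value is needed by at most two blocks, so the preceding layer can emit the required copies, scaled by $2^{-1/2}$, and still have norm at most 1. With one initial copying layer, this gives at most $q+1\le2q$ layers and $\kappa\le2^{q/2}$. Taking adjoints handles the inverse transform. Finally, concatenate the layers of all factors. $\square$

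**LEMMA 3.** *Let $\mathbf z'$ be obtained by resampling $R$ out of $P$ nonzero pieces of $\mathbf z$. Then $\mathrm E\,\mathbf z'=\mathbf z$, and*

$$\mathrm E\|\mathbf z'\|^2\le\|\mathbf z\|^2+\frac{WP}R,\qquad\mathrm E|\langle\mathbf v,\mathbf z'-\mathbf z\rangle|^2\le\frac WR\sum_a\frac{|\langle\mathbf v,\mathbf z_a\rangle|^2}{\|\mathbf z_a\|^2}.$$

**PROOF.** One draw $\mathbf Y=\mathbf z_a/p_a$ has mean $\mathbf z$. Moreover, $\mathrm E\|\mathbf Y\|^2=WP$ and $\mathrm E|\langle\mathbf v,\mathbf Y\rangle|^2=\sum_a|\langle\mathbf v,\mathbf z_a\rangle|^2/p_a$. Averaging $R$ independent draws divides the variances by $R$. $\square$

**PROOF of Theorem 1.** Run the layer steps of Algorithm I from $\mathbf z_0=\mathbf z$. Each layer evaluates at most $R\le2N/g$ blocks and produces at most $R\tau$ entries. Sorting these entries by their next block gives the pieces and their norms. This proves the time bound.

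The pieces have disjoint supports. Thus $W=\|\mathbf z_{l-1}\|^2$, and the sum in Lemma 3 is at most $\|\mathbf v\|^2$. Since each layer has norm at most 1,

$$\mathrm E\|\mathbf z_l\|^2\le(1+N/R)^l\|\mathbf z\|^2.$$

Fix $j$ and put $\mathbf v_l=(\mathbf F_D\cdots\mathbf F_l)^*\mathbf e_j$, so that $\|\mathbf v_l\|\le1$. Telescoping gives

$$\xi_j-(\boldsymbol\Psi^*\mathbf z)_j=\kappa\sum_{l=1}^D\langle\mathbf v_l,\mathbf z'_{l-1}-\mathbf z_{l-1}\rangle.$$

Each term has mean zero given the earlier draws. The sum therefore has mean zero and second moment at most

$$\frac{\kappa^2\|\mathbf z\|^2}R\sum_{l=0}^{D-1}\Big(1+\frac NR\Big)^l\le\frac{\kappa^2\|\mathbf z\|^2}N\Big(1+\frac NR\Big)^D\le\frac\Lambda n\|\mathbf z\|^2.\qquad\square$$

**PROOF of Theorem 2.** Take $\|\mathbf u\|=1$. Fix a batch, whose matrix we also call $\boldsymbol\Phi$, and an index $j$. Put $\mathbf v=\boldsymbol\Psi\mathbf e_j$ and $\mathbf x=\boldsymbol\Phi^T\mathbf y/L_1$.

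We start with the moment calculation of [1, 19], written for complex vectors. For one row $\boldsymbol\phi$, the variable $X=\langle\mathbf v,\boldsymbol\phi\rangle\,\boldsymbol\phi^T\mathbf u$ has mean $\langle\mathbf v,\mathbf u\rangle$. By four-wise independence,

$$\mathrm E|X|^2=1+|\langle\mathbf v,\mathbf u\rangle|^2+|\mathbf v^T\mathbf u|^2+(s-3)\sum_r|u_r|^2|v_r|^2.$$

Its variance is thus at most $2+s\sum_r|u_r|^2|v_r|^2$. This holds for every unit vector $\mathbf v$. Applying it also to the coordinate vectors gives

$$\mathrm E|\langle\mathbf v,\mathbf x\rangle-\theta_j|^2\le\frac{2+sM^2}{L_1},\qquad\mathrm E\|\mathbf x\|^2\le1+\frac{2n+s}{L_1}\le\frac{4n}{L_1}.\tag{6}$$

For the first resampling step, define

$$W=\frac s{L_1^2}\sum_id_i|y_i|^2,\qquad P=\sum_id_i,\qquad Q=\sum_{(i,r):\,\Phi_{ir}\ne0}|v_r|^2.$$

There are at most $P$ pieces, and the sum in Lemma 3 is at most $Q$. Also,

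$$\mathrm E\big[d_i|y_i|^2\big]=\sum_r\Big(|u_r|^2+\frac{1-|u_r|^2}s\Big)\le\frac{2n}s.$$

Consequently,

$$\mathrm EW\le2n/L_1,\qquad\mathrm EP=L_1n/s,\qquad\mathrm EQ=L_1/s.\tag{7}$$

By Markov's inequality, with probability at least $7/8$, none of the five variables in (6) and (7) exceeds 40 times the stated bound on its mean. Condition on such a $\boldsymbol\Phi$. Put $m=\lceil n/g\rceil$. Both subsequent stages are conditionally unbiased, so Lemma 3 and Theorem 1 give

$$\begin{aligned}\mathrm E\big[|\xi_j-\theta_j|^2\mid\boldsymbol\Phi\big]&\le|\langle\mathbf v,\mathbf x\rangle-\theta_j|^2+\frac{WQ}m+\frac\Lambda n\Big(\|\mathbf x\|^2+\frac{WP}m\Big)\\&\le\frac{40(2+sM^2)+160\Lambda}{L_1}+\frac{3200(1+\Lambda)g}s.\end{aligned}$$

Since $\Lambda\ge2$, condition (4) makes this at most $\alpha^2/16$ when $C$ is large. Hence one batch has $|\xi_j-\theta_j|\le\alpha/\sqrt2$ with probability at least $3/4$.

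The batches are independent. By Hoeffding's inequality, more than half of them satisfy this bound, except with probability $e^{-L_2/8}$. In that event, the two medians give total error at most $\alpha$. Choose $L_2$ odd and at least $8(1+\gamma)\ln n$, and take a union bound over $j$.

Preparing the row probabilities takes time $\tilde O(L)$, and each piece is drawn in time $\tilde O(1)$. Medians are needed only at indices that occur in some list, since all other medians are zero. The time bound follows from Theorem 1 and $n\le N\tau$. $\square$

**PROOF of Corollary 1.** By Lemma 2, $g\Lambda=O(n^{1/q}g^{tq+1})$ and the time is $\tilde O(L+n/g)$.

(a) Take $q=\lceil3/\beta\rceil$ and $g=n^{\beta^2/(12t)}$. Then $tq+1\le4t/\beta$, so $g\Lambda=O(n^{2\beta/3})$. Since $sM^2\le nM^2=\tilde O(1)$, condition (4) holds for large $n$. Moreover, $L=O(n^{1-\beta})$.

(b) Take $q=2$ and $g^{2t+1}=\sqrt n/\log^cn$, with $c$ a large constant. The condition on $s$ holds, and $L=\tilde O(\Lambda)=\tilde O(n/g)$ suffices.

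(c) Take $q=2$ and $g=n^{1/(4t+4)}$, so that $g\Lambda=O(n/g)$. Let $s$ be a large constant times $n/(g\alpha^2)$. With $M=1$, condition (4) holds for some $L=\tilde O(n/g)$. $\square$

**PROOF of Corollary 2.** Divide the sensors into $\lceil\gamma\log_2n\rceil$ groups, and start from $\boldsymbol\theta^{(0)}=\mathbf 0$. In round $r$, the residual $\mathbf w=\mathbf u-\boldsymbol\Psi\boldsymbol\theta^{(r-1)}$ is independent of the rows in group $r$. The table gives its projections in time $O(k)$ per row.

Apply Theorem 2 to $\mathbf w$, with $M=1$ and with $\gamma+1$ in place of $\gamma$. Add the estimate to $\boldsymbol\theta^{(r-1)}$, and keep the $k$ largest entries as $\boldsymbol\theta^{(r)}$. By Lemma 1(a), the errors $e_r=\|\boldsymbol\theta-\boldsymbol\theta^{(r)}\|$ satisfy $e_r\le\sigma_k+(\epsilon/2)e_{r-1}$. Therefore $e_r\le(1+\epsilon)\sigma_k+2^{-r}\|\mathbf u\|$. $\square$

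**PROOF of Theorem 3(a).** Draw independently $\mathbf u\sim\mathcal N(0,\mathbf I_n)$, a uniform sign matrix $\mathbf S_1$, and a uniform sign $\zeta$. Set

$$\mathbf w=\mathbf H\mathbf S_1\mathbf u,\qquad\mathbf S_2=\zeta\,\mathrm{diag}(\mathrm{sign}\,\mathbf w).$$

The coefficient belonging to the constant row of $\mathbf H$ is $\theta_0=\zeta\|\mathbf w\|_1/\sqrt n$. With probability $1-o(1)$, the data satisfy the peak condition and $|\theta_0|\ge0.7\|\mathbf u\|$. The latter follows from the law of large numbers, since $\sqrt{2/\pi}>0.7$. Thus the decoder determines $\zeta$ with probability at least $2/3-o(1)$.

Fix $\boldsymbol\Phi$ and the decoder's coins. Replacing $\boldsymbol\Phi$ by a basis of its row space, we may assume that its rows are orthonormal. Then $\mathbf y=\mathbf A\mathbf w$, where $\mathbf A=\boldsymbol\Phi\mathbf S_1\mathbf H$ has orthonormal rows.

Each entry of $\mathbf A$ is a sum of independent signs with total variance $1/n$. By Hoeffding's inequality and a union bound, with probability at least $1-2/n$, all columns satisfy

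$$\|\mathbf a_j\|^2\le\mu:=6L\ln n/n.$$

Fix such an $\mathbf S_1$ and reveal it. We further help the decoder by answering a query to entry $j$ of $\mathbf S_2$ with the real number $\zeta w_j$. We may assume that $T\mu\le1/2$, since otherwise the claim holds. We may also assume that exactly $T$ distinct entries are queried.

The transcript consists of $\mathbf y$ and the answers. Let $\mathbb P_\pm$ be its law when $\zeta=\pm1$. Let $\mathbb P_0$ be its law when the entries of $\mathbf y$ and all answers are independent standard Gaussians.

A transcript determines the queried set $J$. Write $\mathbf w_J$ for its answers, and put

$$\mathbf m=\mathbf A_J\mathbf w_J,\qquad\mathbf X=\mathbf A_J\mathbf A_J^T.$$

The density of $\mathbb P_+$ at this transcript equals the joint density of $(\mathbf y,\mathbf w_J)$ for the fixed set $J$, because the transcript forces exactly these queries. For a fixed set, the law of $\mathbf y$ given $\mathbf w_J$ is $\mathcal N(\mathbf m,\mathbf I-\mathbf X)$. Hence

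$$\ln\frac{d\mathbb P_0}{d\mathbb P_+}=\tfrac12\ln\det(\mathbf I-\mathbf X)+\tfrac12(\mathbf y-\mathbf m)^T(\mathbf I-\mathbf X)^{-1}(\mathbf y-\mathbf m)-\tfrac12\|\mathbf y\|^2.$$

Since $\mathrm{tr}\,\mathbf X\le T\mu$, we have $0\preceq\mathbf X\preceq\mathbf I/2$ and $(\mathbf I-\mathbf X)^{-1}\preceq\mathbf I+2\mathbf X$. The right side is therefore at most

$$-\langle\mathbf y,\mathbf m\rangle+\tfrac32\|\mathbf m\|^2+2\sum_{j\in J}\langle\mathbf a_j,\mathbf y\rangle^2.$$

Under $\mathbb P_0$, each answer is independent of $\mathbf y$, of the earlier answers, and of the index just queried. Thus $\mathrm E_0\langle\mathbf y,\mathbf m\rangle=0$ and $\mathrm E_0\|\mathbf m\|^2\le T\mu$. Also, $\mathrm E_0\exp(\langle\mathbf a_j,\mathbf y\rangle^2/(4\mu))\le\sqrt2$ for each fixed $j$. Jensen's inequality then gives

$$\mathrm E_0\max_j\langle\mathbf a_j,\mathbf y\rangle^2\le4\mu\ln(2n).$$

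It follows that $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_+)=O(T\mu\log n)$. Replacing $\mathbf A$ by $-\mathbf A$ gives the same bound for $\mathbb P_-$.

Suppose $T\le cn/(L\log^2n)$ for a small constant $c$. By Pinsker's inequality, $\mathbb P_+$ and $\mathbb P_-$ are then within total variation distance $1/4$. The decoder determines $\zeta$ with probability at most $5/8+2/n$, a contradiction. $\square$

**PROOF of Theorem 3(b).** For sign matrices, define

$$\mathrm{forr}=\tfrac1n\mathbf 1^T\mathbf S_t\mathbf H\mathbf S_{t-1}\cdots\mathbf H\mathbf S_1\mathbf 1.$$

Bansal and Sinha [18] prove the following. For each fixed $t\ge2$, there is a constant $\delta=2^{-O(t)}$ such that distinguishing $\mathrm{forr}\ge\delta$ from $|\mathrm{forr}|\le\delta/2$ with probability $2/3$ requires $\tilde\Omega(n^{1-1/t})$ randomized queries to the signs.

Take $\mathbf u=\mathbf 1/\sqrt n$. Its sketch can be formed without any queries, and $\theta_0=\mathrm{forr}$. An estimate with $\alpha=\delta/5$ distinguishes the two cases. $\square$

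In the next two lemmas, $\|\mathbf x\|=1$ and $\mathbf x'=\mathbf H\mathbf S\mathbf x$, with $\mathbf S$ a diagonal unitary. We are given a $\nu$-probe for $\mathbf x$ and a power of two $m\le n$. Lemma 4 is the usual hashing algorithm for the sparse Walsh transform [20, 21], run with noisy access.

**LEMMA 4.** *Using $\tilde O(1)$ nonadaptive probes on subspaces of size $m$, and additional time $\tilde O(m)$, one can compute a list $\hat{\mathbf x}'$ such that, with high probability,*

$$\|\hat{\mathbf x}'-\mathbf x'\|_\infty^2\le200\,\omega,\qquad\omega=(1+n\nu)/m.$$

**PROOF.** Choose a uniform linear subspace $V$ of size $m$ and a uniform shift $a$. Probe $a+V$, and define

$$f_a(j)=\frac nm\sum_{i\in a+V}H_{ji}S_{ii}z_i.$$

Given $V$ and $a$, this has variance at most $n\nu/m$ and mean

$$\sum_{j'\in j+V^\perp}(-1)^{a\cdot(j+j')}x'_{j'}.$$

Averaging over $a$, its mean squared distance from $x'_j$ is at most $n\nu/m+E_j(V)$, where

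$$E_j(V)=\sum_{j'\in j+V^\perp,\ j'\ne j}|x'_{j'}|^2.$$

A nonzero index lies in $V^\perp$ with probability at most $1/m$, so $\mathrm E\,E_j(V)\le1/m$.

The quantity $F_a(j)=(-1)^{a\cdot j}f_a(j)$ depends only on the coset $j+V^\perp$. One Walsh transform of size $m$ computes it for all cosets.

Suppose $|x'_j|^2\ge200\omega$. With probability at least $1/2$, we have $E_j(V)\le2/m$. Fix such a $V$, and let $e_r$ be the $r$th unit vector of $\mathbb F_2^h$. By Markov's inequality, both $f_a(j)$ and $f_{a+e_r}(j)$ are within $|x'_j|/2$ of $x'_j$ with probability at least $23/25$. In that event, the real part of $F_{a+e_r}(j)\overline{F_a(j)}$ has sign $(-1)^{j_r}$.

Let every coset propose an index, choosing each bit by majority vote over $O(\log n)$ independent shifts. Repeat with $O(\log n)$ independent subspaces. With high probability, the resulting $\tilde O(m)$ candidates include every $j$ with $|x'_j|^2\ge200\omega$.

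Finally, estimate each candidate by the real and imaginary medians of $f_a(j)$ over $O(\log n)$ fresh pairs $(V,a)$. Each trial has mean squared error at most $\omega$. With high probability, all these estimates have squared error at most $8\omega$. $\square$

**LEMMA 5.** *Given a list $\hat{\mathbf x}$ of length $\ell$ with $\|\hat{\mathbf x}-\mathbf x\|_\infty^2\le\nu$, there is a $(3n\nu/m)$-probe for $\mathbf x'$. A call on a subspace of size $m'$ makes one probe of $\mathbf x$, on a uniform affine subspace of size $m$, and takes additional time $\tilde O(\ell+m+m')$.*

**PROOF.** Probe a uniform affine subspace $A$ of size $m$, and form the list

$$\tilde{\mathbf z}=\hat{\mathbf x}+\frac nm\mathbf 1_A(\mathbf z-\hat{\mathbf x}),$$

where $\mathbf 1_A$ sets the entries outside $A$ to zero. A point lies in $A$ with probability $m/n$. Two distinct points both lie in $A$ with probability $m(m-1)/(n(n-1))\le(m/n)^2$. Given $\mathbf z$, the vector $\tilde{\mathbf z}$ therefore has mean $\mathbf z$, and

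$$\mathrm{Var}\big(\langle\mathbf v,\tilde{\mathbf z}\rangle\mid\mathbf z\big)\le\frac nm\sum_i|v_i|^2|z_i-\hat x_i|^2.$$

Since $\mathrm E|z_i-\hat x_i|^2\le2\nu$, the total variance is at most $(1+2n/m)\nu\|\mathbf v\|^2$. By unitarity, $\mathbf z'=\mathbf H\mathbf S\tilde{\mathbf z}$ has the required mean and variance.

Write the requested subspace as $\{a+Bc\}$, where $B$ is a binary matrix with $\log_2m'$ columns. Then

$$z'_{a+Bc}=\frac1{\sqrt n}\sum_i(-1)^{(B^Ti)\cdot c}(-1)^{i\cdot a}S_{ii}\tilde z_i.$$

Group the at most $\ell+m$ nonzero terms by $B^Ti$, and apply a Walsh transform of size $m'$. $\square$

**PROOF of Theorem 4.** Take $\|\mathbf u\|=1$, and define

$$\nu_1=200\,nM^2/m_0,\qquad\nu_{l+1}=400\,g\,\nu_l.$$

Since $nM^2\ge1$, every $\nu_l$ is at least $1/n$. We construct, by induction, a $\nu_l$-probe for $\mathbf x_l$ and a list with $\|\hat{\mathbf x}_l-\mathbf x_l\|_\infty^2\le\nu_l$.

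For $l=1$, use raw readings and $m=m_0$. Apply Lemma 4 with $\nu=0$, and Lemma 5 with $\hat{\mathbf x}=\mathbf 0$ and $\nu=M^2$. For the inductive step, condition on the lists already found, and apply both lemmas with $m=n/g$ and fresh randomness. The resulting bounds, $200g(1/n+\nu_l)$ and $3g\nu_l$, are at most $\nu_{l+1}$. All $t$ steps succeed with high probability, and $\nu_t\le\alpha^2$ by hypothesis.

Every list has length $\tilde O(m_0+n/g)$. Lemma 4 makes $\tilde O(1)$ calls at each level, and each call causes one call at each earlier level. This proves the time bound. It also shows that raw readings are taken on only $\tilde O(1)$ subspaces of size $m_0$. These subspaces depend only on the algorithm's coins, so they can be drawn in advance. $\square$

## 7. CONCLUSIONS AND FUTURE WORK

Sparse random projections can be decoded to additive error in sublinear time for every bounded product of butterfly and wavelet transforms, even when the transform is chosen after the measurements are stored. Without preprocessing, a polynomial speed-up over this class requires polynomially many measurements, and its exponent vanishes as the number of factors grows. For Walsh products and flat data, the optimal time at small constant accuracy is $\tilde\Theta(n^{1-1/t})$.

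Three questions remain open. For general $t$-fold products and flat data, the optimal exponent lies between $1-1/t$ and $1-1/(4t+2)$. For $t>2$, we do not know whether the whole trade-off curve of Theorem 4 is optimal. Finally, our lower bounds do not cover decoders that preprocess the basis, so the question of [4] remains open for arbitrary bases with polynomial preprocessing.
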